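# On the optimal convergence rate of operator splitting methods that use only the forward-backward residual

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Yuan proved that the Douglas-Rachford method for $0\in A(u)+B(u)$ reduces the squared forward-backward residual at the rate $O(1/k)$. Each step evaluates this residual and then solves an equation in $B$. We determine what can be achieved from the residual alone. Let $A$ be maximal monotone, let $B$ be monotone with a known Lipschitz constant $L>0$, and let the parameter $\lambda$ of the residual be fixed. For solvable problems, the best dimension-independent bound on the squared residual after $k$ evaluations, over all deterministic and randomized methods, has the exact order
$$k^{-2+\frac4\pi\arctan(\lambda L)}.$$
Thus the rate $O(1/k)$ is attainable in this model if and only if $\lambda L\le1$. When $A$ is a subdifferential, as in variational inequalities, the exact order is $k^{-2}$ for every $\lambda L$.

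## 1 Introduction

Convex programs, saddle point problems and variational inequalities can all be written as the inclusion
$$0\in A(u)+B(u).\tag{1.1}$$
In this note $A$ is a maximal monotone operator on $\mathbb R^n$, and $B:\mathbb R^n\to\mathbb R^n$ is monotone and $L$-Lipschitz with $L>0$. The solution set $S^*$ is assumed nonempty. For a fixed $\lambda>0$, let $J_A^\lambda=(I+\lambda A)^{-1}$. Then $S^*$ is the set of zeros of the forward-backward residual
$$e(u,\lambda):=u-J_A^\lambda(u-\lambda B(u)).\tag{1.2}$$

A standard method for (1.1) is the Douglas-Rachford splitting of Lions and Mercier [14]. He and Yuan [8] studied it in the relaxed form
$$u^{k+1}+\lambda B(u^{k+1})=u^k+\lambda B(u^k)-\gamma e(u^k,\lambda),\qquad\gamma\in(0,2),\tag{1.3}$$
and proved that, for every $u^*\in S^*$,
$$\|e(u^k,\lambda)\|^2\le\frac{R^2}{\gamma(2-\gamma)(k+1)},\qquad R:=\|(u^0-u^*)+\lambda(B(u^0)-B(u^*))\|.\tag{1.4}$$

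This bound has since been refined in several ways. Davis and Yin [5] improved it to $o(1/k)$ for each fixed problem. Sharp constants for $\gamma\ge1$ are due to Lieder [12]; see also [1, 7]. Anchoring improves the order to $O(1/k^2)$ [10, 13], which is optimal for deterministic methods that query a nonexpansive mapping [17], even with derivatives [9]. Anchored extragradient methods reach the same order when $B$ and the resolvents of $A$ can be called separately [3, 22].

All these methods for (1.1) use more than the residual. The scheme (1.3) solves an equation in $I+\lambda B$ at every step, and extragradient methods use values of $B$ itself. We ask how much of (1.4) remains without this additional access. Deleting the terms in $B$ from (1.3) does not work, since the resulting iteration can diverge when $A=0$ and $B$ is skew-symmetric.

By a *residual method* we mean a procedure that knows $u^0,\lambda,L$ and a budget $k\ge1$, evaluates $e(\cdot,\lambda)$ at up to $k$ points, and returns a point $\hat u$. Each point may be any measurable function of the previous answers and of internal random choices. The method has no other access to $A$ or $B$. Examples are the Mann, Halpern, inertial, Anderson and Broyden iterations applied to the forward-backward mapping as a black box.

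Our aim is to find the best rate of such methods. Put
$$\kappa:=\lambda L,\qquad\alpha:=1-\frac2\pi\arctan\kappa\in(0,1).\tag{1.5}$$
We prove that the best dimension-independent bound on $\|e(\hat u,\lambda)\|^2$ is $R^2k^{-2\alpha}$, up to factors depending only on $\kappa$. The lower bound holds already for affine problems in dimension $O(k^3)$, and the upper bound holds for all problems (1.1) described above. In particular, when $\lambda L>1$ no residual method has the rate (1.4). For subdifferential operators $A$, we prove that the optimal order is $R^2k^{-2}$ instead.

The earlier lower bounds that apply to this model [16, 17, 22] have order $k^{-2}$, so ours is larger by a power of $k$ for every $\kappa>0$. We know of no earlier dimension-independent upper bound in this model for general monotone Lipschitz $B$. The proofs borrow several known ideas, which are credited where they are used.

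## 2 Preliminaries

We first recall the basic inequality of [8]. We then give two reductions, one for upper bounds and one for lower bounds. From now on we write $e(u)=e(u,\lambda)$ and $w(u)=u+\lambda B(u)$, so that
$$\langle u-v,w(u)-w(v)\rangle\ge\|u-v\|^2,\qquad\|w(u)-w(v)\|\le(1+\kappa)\|u-v\|.\tag{2.1}$$
In particular, $\|u^0-u^*\|\le R\le(1+\kappa)\|u^0-u^*\|$. The letters $C,C_0,C_1,\dots$ denote positive constants depending only on $\kappa$. We do not try to optimize them.

**Lemma 2.1** (He and Yuan [8]). *For all $u,v\in\mathbb R^n$,*
$$\langle w(u)-w(v),e(u)-e(v)\rangle\ge\|e(u)-e(v)\|^2.\tag{2.2}$$

**Proof.** By (1.2), $e(u)-\lambda B(u)\in\lambda A(u-e(u))$. Add the monotonicity inequality of $\lambda A$ at $u-e(u)$ and $v-e(v)$ to that of $\lambda B$ at $u$ and $v$. □

It follows that $e$ is $(1+\kappa)$-Lipschitz and that $\|e(u^0)\|\le R$. We shall also use the regularized residuals
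$$f(u)=e(u)+\delta(u-c),\qquad0<\delta\le\tfrac12,\quad c\in\mathbb R^n.\tag{2.3}$$
One evaluation of $f$ costs one evaluation of $e$.

**Corollary 2.1.** *The mapping (2.3) has a unique zero, and for all $u,v$,*
$$\langle w(u)-w(v),f(u)-f(v)\rangle\ge\frac12\|f(u)-f(v)\|^2+\frac\delta2\|u-v\|^2.\tag{2.4}$$

**Proof.** By (2.1) and (2.2), the left-hand side is at least $\|e(u)-e(v)\|^2+\delta\|u-v\|^2$. Since $2\delta^2\le\delta$, we also have
$$\|f(u)-f(v)\|^2\le2\|e(u)-e(v)\|^2+\delta\|u-v\|^2.$$
This gives (2.4). The mapping $w$ has the continuous inverse $J_B^\lambda$. By (2.1) and (2.4), $f\circ w^{-1}$ is continuous and strongly monotone, so it has exactly one zero. □

The first reduction is the recursive regularization of Allen-Zhu [2] (see also [11]), with (2.2) in place of monotonicity. Set $\theta:=1/(4(1+\kappa))$.

**Lemma 2.2.** *Let $\beta\in(0,1]$. Suppose that, on a class of problems (1.1), a deterministic procedure has the following property. Given $f$ of the form (2.3), with zero $z$, and a point $u$, it uses at most $C_0\delta^{-1/\beta}$ evaluations of $f$ and returns $\bar u$ with*
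$$\|\bar u-z\|\le\theta\|u-z\|.\tag{2.5}$$
*Then, for every $k\ge1$, a deterministic residual method with $k$ evaluations satisfies $\|e(\hat u)\|\le CRk^{-\beta}$ on this class.*

**Proof.** Fix an integer $J\ge1$ and put $\epsilon_j=2^{j-J-2}$ for $1\le j\le J$. Let $f_0=e$, $z_0=u^*$ and $c_1=u^0$. For $j=1,\dots,J$, define
$$f_j(u)=f_{j-1}(u)+\epsilon_j(u-c_j).$$
This mapping has the form (2.3) with $\epsilon_j\le\delta\le1/2$. Let $z_j$ be its zero, and let $c_{j+1}$ be the output of the procedure applied to $f_j$ and $c_j$. The method returns $\hat u=c_{J+1}$.

We have $f_{j-1}(z_j)=\epsilon_j(c_j-z_j)$ and $f_{j-1}(z_{j-1})=0$. Hence (2.2) or (2.4) gives $\langle c_j-z_j,w(z_j)-w(z_{j-1})\rangle\ge0$. With $r_j=\|c_j-z_j\|$, it follows that
$$r_j^2\le\langle c_j-z_j,w(c_j)-w(z_j)\rangle\le\langle c_j-z_j,w(c_j)-w(z_{j-1})\rangle.$$
Thus $r_1\le R$ and $r_{j+1}\le(1+\kappa)\theta r_j=r_j/4$. Since $\|c_{j+1}-c_j\|\le2r_j$, we obtain $\|z_J-c_j\|\le3\cdot4^{1-j}R$. Using $f_J(z_J)=0$, we conclude that
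$$\|e(\hat u)\|\le(1+\kappa)\theta r_J+\sum_{j=1}^J\epsilon_j\|z_J-c_j\|\le4\cdot2^{-J}R.$$
The final bound also holds for $J=0$ and $\hat u=u^0$.

The number of evaluations is at most $C_0\sum_j\epsilon_j^{-1/\beta}\le2C_02^{(J+1)/\beta}$. Choose the largest $J\ge1$ for which the last quantity is at most $k$, or $J=0$ if there is none. Then $2^{-J}<4(2C_0/k)^\beta$, which proves the assertion. □

For the second reduction, identify $\mathbb R^2$ with $\mathbb C$. If $\lambda A$ and $\lambda B$ are the multiplications by $\mathrm ia$ and $\mathrm ib$, with $a,b$ real, then $e$ is the multiplication by
$$\mu(a,b)=\frac{\mathrm i(a+b)}{1+\mathrm ia}.\tag{2.6}$$
Let $\mathcal P_k$ be the set of real polynomials $p$ of degree at most $k$ with $p(0)=1$. The passage from polynomials to arbitrary methods goes back to Nemirovsky [16]. Our treatment of randomization follows the idea of the block Krylov reduction in [4].

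**Lemma 2.3.** *Let $\Sigma$ be a set of real pairs $(a,b)$ with $a+b\ne0$ and $|b|\le\kappa$, on which $\mu$ takes infinitely many values. Let $\varepsilon>0$ satisfy*
$$\sup_\Sigma|\mu\,p(\mu)|>\varepsilon\qquad\forall p\in\mathcal P_k.\tag{2.7}$$
*Let $n=8(k+1)^3$. For every residual method with $k$ evaluations, there are affine mappings $A,B$ on $\mathbb R^n$ with skew-symmetric linear parts such that $B$ is $L$-Lipschitz, (1.1) has a unique solution $u^*\ne u^0$, and*
$$\|e(\hat u)\|^2\ge\tfrac12\varepsilon^2\|u^0-u^*\|^2$$
*with probability at least $1/2$. If $a=0$ throughout $\Sigma$, then $A=0$.*

**Proof.** We first select finitely many pairs. The sets $\{p\in\mathcal P_k:|\mu p(\mu)|\le\varepsilon\}$, indexed by $\Sigma$, are closed convex subsets of a $k$-dimensional affine space. By (2.7) their intersection is empty. Any $k$ of them with distinct values of $\mu$ have compact intersection, by polynomial interpolation. By compactness and Helly's theorem, some $k+1$ of the sets have empty intersection. Denote the corresponding pairs by $(a_j,b_j)$, and put $\mu_j=\mu(a_j,b_j)$.

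The convex functions $p\mapsto|\mu_jp(\mu_j)|^2-\varepsilon^2$ are never all negative. By the convex theorem of the alternative [18, Theorem 21.1], there are $\nu_j\ge0$ with sum $1$ such that
$$\sum_{j=1}^{k+1}\nu_j|\mu_jp(\mu_j)|^2\ge\varepsilon^2\qquad\forall p\in\mathcal P_k.\tag{2.8}$$

Next we define the problems. We may assume $u^0=0$. Write $\mathbb R^n=(\mathbb C^d)^{k+1}$ with $d=4(k+1)^2$, and fix a unit vector $q\in\mathbb C^d$. Let $A_0$, $B_0$ and $E$ multiply the $j$th block by $\mathrm ia_j/\lambda$, $\mathrm ib_j/\lambda$ and $\mu_j$, respectively. Let $x^*$ be the unit vector with blocks $\sqrt{\nu_j}\,q$. For a real orthogonal matrix $O$, put
$$A(u)=OA_0(O^Tu-x^*),\qquad B(u)=OB_0(O^Tu-x^*).$$
The unique solution is $u^*=Ox^*$, and $e(u)=OE(O^Tu-x^*)$.

Draw $O$ from the Haar distribution, independently of the method, and expose it only as the run requires. At each moment $O$ has been exposed on a subspace $W$, initially $\{0\}$. Conditionally on the past, it is a uniformly distributed isometry from $W^\perp$ onto $(OW)^\perp$.

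Suppose that the method names its $t$th point $v$, the output counting as point $k+1$. Let $v'$ be the component of $v$ orthogonal to $OW$, and draw a fresh standard Gaussian vector $\xi^t$. If $v'\ne0$, then $O^Tv'/\|v'\|$ is conditionally uniform on the unit sphere of $W^\perp$. We generate it as the normalized projection of $\xi^t$ on $W^\perp$, and add it to $W$. Now $O^Tv$ is determined. If $t\le k$, we expose the image under $O$ of $E(O^Tv-x^*)$, which is the answer, and add $E(O^Tv-x^*)$ to $W$. By invariance of Haar measure, both operations preserve the stated conditional distribution. The rest of $O$ is exposed at the end.

Let $H_j\subset\mathbb C^d$ be the complex span of the $j$th blocks of $\xi^1,\dots,\xi^{k+1}$, and let $H=H_1\times\dots\times H_{k+1}$. Since $EH\subset H$, induction shows that after $t$ answers
$$W\subset H+\operatorname{span}_{\mathbb R}\{Ex^*,\dots,E^tx^*\}.$$
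Therefore $O^T\hat u-x^*\in H-p(E)x^*$ for some $p\in\mathcal P_k$. If $\sigma_j$ is the squared norm of the projection of $q$ on $H_j$, then
$$\|e(\hat u)\|^2\ge\sum_j\nu_j|\mu_jp(\mu_j)|^2(1-\sigma_j).$$
By unitary invariance, $\mathbb E\sum_j\sigma_j=(k+1)^2/d=1/4$. So, with probability at least $1/2$, every $\sigma_j$ is at most $1/2$, and (2.8) gives $\|e(\hat u)\|^2\ge\varepsilon^2/2$. By Fubini's theorem, the same probability bound holds for some fixed $O$. □

## 3 Main results

We establish the lower bound first and then a method that attains it. Both rest on the identity $\tan(\pi\alpha/2)=1/\kappa$, which is equivalent to (1.5).

For the lower bound we take $(a,b)=(s-\kappa,\kappa)$ with $s>0$. For small $s$, the two operators are rotations that nearly cancel. By (2.6),
$$\mu=\frac{\zeta}{\zeta-1},\qquad\text{where }\zeta=\frac s{\kappa+\mathrm i},\quad\arg\zeta=-\frac{\pi\alpha}2.\tag{3.1}$$
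The next lemma is an explicit case of Szegő's inequality for the derivative of a polynomial at a corner [20]. We include the proof to obtain a constant independent of $\kappa$.

**Lemma 3.1.** *With $\mu$ as in (3.1), every $p\in\mathcal P_k$ satisfies*
$$K:=\sup_{s>0}|\mu\,p(\mu)|>\tfrac13(2k+3)^{-\alpha}.$$

**Proof.** Put $m=k+1$, and regard $Q(\zeta)=\mu p(\mu)$ as a rational function of $\zeta$. Its only pole on the Riemann sphere is at $\zeta=1$, the order of this pole is at most $m$, and $Q'(0)=-1$. Since $Q$ has real coefficients, $|Q|\le K$ on both sides of the sector $|\arg\zeta|<\pi\alpha/2$. By the maximum principle, $|Q|\le K$ everywhere outside this sector.

The function $\zeta^{1/\alpha}$ maps the sector onto the right half-plane. Therefore
$$Q(\zeta)\left(\frac{1-\zeta^{1/\alpha}}{1+\zeta^{1/\alpha}}\right)^m$$
is analytic in the sector and continuous on its closure in the sphere. Its modulus is at most $K$ on the boundary, and hence also inside.

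Let $r=(2m+1)^{-\alpha}$. The two estimates show that, on the whole circle $|\zeta|=r$,
$$|Q(\zeta)|\le K\left(\frac{1+r^{1/\alpha}}{1-r^{1/\alpha}}\right)^m=K\Big(1+\frac1m\Big)^m<3K.$$
Cauchy's estimate now gives $1=|Q'(0)|<3K/r$. □

**Theorem 3.1.** *Let $\lambda,L>0$, $k\ge1$ and $n=8(k+1)^3$. For every residual method with $k$ evaluations, there is a problem (1.1) on $\mathbb R^n$, with $A,B$ affine and monotone, $B$ $L$-Lipschitz, and a unique solution $u^*\ne u^0$, such that with probability at least $1/2$*
$$\|e(\hat u,\lambda)\|^2\ge\frac{\|u^0-u^*\|^2}{18\,(2k+3)^{2\alpha}}\ge\frac{R^2}{18\,(1+\kappa)^2(2k+3)^{2\alpha}}.\tag{3.2}$$

**Proof.** Apply Lemma 2.3 to $\Sigma=\{(s-\kappa,\kappa):s>0\}$. By Lemma 3.1, condition (2.7) holds with $\varepsilon=(2k+3)^{-\alpha}/3$. □

The theorem is informative even at a fixed accuracy. By (1.4), the scheme (1.3) with $\gamma=1$ reaches $\|e\|\le\|u^0-u^*\|/10$ within $100(1+\kappa)^2$ steps. Suppose that a residual method reaches this accuracy on every problem with probability greater than $1/2$. Since $\alpha\le2/(\pi\kappa)$, (3.2) forces
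$$2k+3\ge(50/9)^{\pi\kappa/4}>3^{\lambda L}.$$

We turn to the upper bound. Define $\omega_j^{(s)}$ by $(1-\zeta)^{-s}=\sum_{j\ge0}\omega_j^{(s)}\zeta^j$. For $f$ of the form (2.3) and any starting point $u^0$, consider
$$u^{t+1}=u^0-\tau\sum_{j=0}^t\omega^{(\alpha)}_{t-j}f(u^j),\qquad\tau=\frac1{8(1+\kappa)}.\tag{3.3}$$
This is an explicit convolution quadrature for a differential equation of fractional order $\alpha$. The stability of such schemes on linear equations is classical [15].

The following lemma makes (3.3) work for nonlinear $B$, although $B$ is never evaluated. Its proof uses monotonicity between all pairs of iterates, in the spirit of the multipliers of Zames and Falb [23].

**Lemma 3.2.** *For arbitrary points $u^0,\dots,u^m\in\mathbb R^n$ and $v^t=u^t-u^0$,*
$$\sum_{t=1}^m\Big\langle\sum_{j=0}^t\omega_j^{(-\alpha)}v^{t-j},\;w(u^t)-w(u^0)\Big\rangle\ge0.\tag{3.4}$$

**Proof.** Set $u^t=u^0$ for all integers $t\notin\{1,\dots,m\}$, and put $b^t=\lambda(B(u^t)-B(u^0))$. The sequences $v$ and $b$ are finitely supported.

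Since $0<\alpha<1$, the numbers $q_j=-\omega_j^{(-\alpha)}$, $j\ge1$, are positive and sum to $1$. Let $(Dv)^t=v^t-\sum_{j\ge1}q_jv^{t-j}$. The left-hand side of (3.4) equals $\sum_{t\in\mathbb Z}\langle(Dv)^t,v^t+b^t\rangle$.

With the convention $\hat x(\phi)=\sum_tx^t\exp(\mathrm it\phi)$, the operator $D$ has the symbol $d(\phi)=(1-\exp(\mathrm i\phi))^\alpha$. Its argument lies in $[-\pi\alpha/2,\pi\alpha/2]$. Hence
$$\kappa\,|\operatorname{Im}d(\phi)|\le\operatorname{Re}d(\phi)=\sum_{j\ge1}q_j(1-\cos j\phi).\tag{3.5}$$
For finitely supported sequences $x,y$, Parseval's identity gives
$$\mathcal E(x,y):=\frac1{2\pi}\int_{-\pi}^\pi\operatorname{Re}d\;\operatorname{Re}(\hat y^*\hat x)\,d\phi=\frac12\sum_{j\ge1}q_j\sum_{t\in\mathbb Z}\langle x^t-x^{t-j},y^t-y^{t-j}\rangle.$$
Since $\lambda B$ is monotone and $\kappa$-Lipschitz, the last expression shows that
$$\mathcal E(v,b)\ge0,\qquad\mathcal E(b,b)\le\kappa^2\mathcal E(v,v).\tag{3.6}$$

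Again by Parseval's identity, $\sum_t\langle(Dv)^t,v^t\rangle=\mathcal E(v,v)$. Moreover, (3.5), the Cauchy-Schwarz inequality and (3.6) give
$$\begin{aligned}\sum_t\langle(Dv)^t,b^t\rangle&=\mathcal E(v,b)-\frac1{2\pi}\int_{-\pi}^\pi\operatorname{Im}d\;\operatorname{Im}(\hat b^*\hat v)\,d\phi\\&\ge-\kappa^{-1}\sqrt{\mathcal E(v,v)\,\mathcal E(b,b)}\ \ge\ -\mathcal E(v,v).\end{aligned}$$
Adding the two relations proves (3.4). □

**Lemma 3.3.** *Let $z$ be the zero of $f$, let $\{u^t\}$ be generated by (3.3), and put*
$$\bar u=\frac2{N(N+1)}\sum_{t=1}^N(N+1-t)\,u^t.$$
*There is an integer $N\le C_0\delta^{-1/\alpha}$, depending only on $\kappa$ and $\delta$, for which $\|\bar u-z\|\le\theta\|u^0-z\|$.*

**Proof.** Write $f^t=f(u^t)$ and $v^t=u^t-u^0$. As an identity of formal power series, (3.3) reads
$$(1-\zeta)^\alpha\sum_{t\ge0}v^t\zeta^t=-\tau\zeta\sum_{t\ge0}f^t\zeta^t.\tag{3.7}$$
Thus the sequence $u^{t+1}-u^t$ is the convolution of $-\tau f^t$ with the coefficients of $(1-\zeta)^{1-\alpha}$, whose absolute values sum to $2$. By Young's inequality, for every $m\ge1$,
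$$\sum_{t=0}^{m-1}\|u^{t+1}-u^t\|^2\le4\tau^2\sum_{t=0}^{m-1}\|f^t\|^2.\tag{3.8}$$

By (3.7) and Lemma 3.2, $\sum_{t=0}^{m-1}\langle f^t,w(u^{t+1})-w(u^0)\rangle\le0$. Using (2.1), (3.8) and $2\tau(1+\kappa)=1/4$, we deduce
$$\sum_{t=0}^{m-1}\langle f^t,w(u^t)-w(u^0)\rangle\le\frac14\sum_{t=0}^{m-1}\|f^t\|^2.$$
Sum (2.4) over the pairs $(u^t,z)$ and subtract the last inequality. The result is
$$\Big\langle\sum_{t=0}^{m-1}f^t,\,w(u^0)-w(z)\Big\rangle\ge\sum_{t=0}^{m-1}\Big(\frac14\|f^t\|^2+\frac\delta2\|u^t-z\|^2\Big)\ge\frac\delta4\sum_{t=1}^m\|u^t-z\|^2.\tag{3.9}$$
The second step uses (3.8) and $\|u^{t+1}-z\|^2\le2\|u^t-z\|^2+2\|u^{t+1}-u^t\|^2$.

We now sum (3.9) over $m=1,\dots,N$. Dividing (3.7) by $(1-\zeta)^2$ and comparing the coefficients of $\zeta^N$, we find
$$\sum_{m=1}^N\sum_{t=0}^{m-1}f^t=-\frac1\tau\sum_{t=1}^N\omega^{(2-\alpha)}_{N-t}v^t,\qquad0<\omega_j^{(2-\alpha)}=\prod_{l=1}^j\Big(1+\frac{1-\alpha}l\Big)\le3(j+1)^{1-\alpha}.$$
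Put $l_t=N+1-t$, $\Lambda=N(N+1)/2$ and $r=\|u^0-z\|$, and define $X\ge0$ by $\Lambda X^2=\sum_{t=1}^Nl_t\|u^t-z\|^2$. Then
$$\frac\delta4\Lambda X^2\le24(1+\kappa)^2r\sum_{t=1}^Nl_t^{1-\alpha}\|v^t\|\le24(1+\kappa)^2r\Big(\sum_{l=1}^Nl^{1-2\alpha}\Big)^{1/2}\Lambda^{1/2}(X+r).$$
Since $\sum_{l=1}^Nl^{1-2\alpha}\le N^{2-2\alpha}/(1-\alpha)$ and $\Lambda\ge N^2/2$, we obtain
$$X^2\le\frac{C_1}{\delta N^\alpha}\,r(X+r),\qquad C_1=96(1+\kappa)^2\sqrt{\frac2{1-\alpha}}.$$
Take $N=\lceil(2C_1/(\theta^2\delta))^{1/\alpha}\rceil$. Then $X^2\le\frac12\theta^2r(X+r)$, which implies $X\le\theta r$ because $\theta\le1$. Finally, $\|\bar u-z\|\le X$ by convexity. □

We can now match Theorem 3.1, with no logarithmic loss.

**Theorem 3.2.** *Let $\lambda,L>0$ and $k\ge1$. There is a deterministic residual method with $k$ evaluations such that, in every dimension, for every maximal monotone $A$ and every monotone $L$-Lipschitz $B$,*
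$$\|e(\hat u,\lambda)\|^2\le\frac C{k^{2\alpha}}\,\|(u^0-u^*)+\lambda(B(u^0)-B(u^*))\|^2\qquad\forall u^*\in S^*,\tag{3.10}$$
*where $C$ depends only on $\lambda L$.*

**Proof.** Lemma 3.3 supplies the procedure required by Lemma 2.2, with $\beta=\alpha$. □

The optimal exponent is therefore $2\alpha$. Since $2\alpha\ge1$ exactly when $\kappa\le1$, a residual method can have the dimension-independent rate $O(1/k)$ of (1.4) if and only if $\lambda L\le1$.

## 4 Applications to monotone variational inequalities

Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, and let $F$ be monotone and $L$-Lipschitz on $\mathbb R^n$. The variational inequality
$$u^*\in\Omega,\qquad\langle u-u^*,F(u^*)\rangle\ge0\quad\forall u\in\Omega\tag{4.1}$$
is (1.1) with $A$ the normal cone $N_\Omega$ and $B=F$. Its residual is $e(u,\lambda)=u-P_\Omega[u-\lambda F(u)]$, where $P_\Omega$ is the projection on $\Omega$. Theorem 3.2 applies, but the examples of Theorem 3.1 do not, because their operator $A$ is not a normal cone. We show that the dependence of the exponent on $\lambda L$ disappears for (4.1). The same holds whenever $A=\partial g$ with $g$ proper, closed and convex.

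In this case $J_A^\lambda=\nabla\psi$, where $\psi$ is the convex conjugate of $\lambda g+\frac12\|\cdot\|^2$. Since $\nabla\psi$ is $1$-Lipschitz, we have the standard inequalities
$$\tfrac12\|\nabla\psi(v')-\nabla\psi(v)\|^2\le\psi(v')-\psi(v)-\langle\nabla\psi(v),v'-v\rangle\le\tfrac12\|v'-v\|^2.\tag{4.2}$$

Let $f$ have the form (2.3). In this section we put $\tau=1/(2(2+\kappa))$, so that $\tau f$ is $\frac12$-Lipschitz. Fix an integer $m\ge3$. Starting from $s^0=u^0$, define
$$\Gamma_t(u)=s^{t-1}-\tau f(u),\qquad u^t=\Gamma_t^m(s^{t-1}),\qquad s^t=\Gamma_t(u^t),\tag{4.3}$$
where $\Gamma_t^m$ is the $m$-fold composition. Each step costs $m+1$ evaluations.

The scheme has the form of the hybrid proximal extragradient method [19], although $f$ need not be monotone. The potential used below is a modification of the sum of Fukushima's regularized gap function [6] and a squared distance. Such sums are used in the stability theory of projected dynamical systems; see [21].

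**Lemma 4.1.** *Let $A=\partial g$, and let $z$ be the zero of $f$. There is an $m$, depending only on $\kappa$, such that (4.3) satisfies*
$$\delta\sum_{t=1}^N\|u^t-z\|^2\le C\|u^0-z\|^2\qquad\forall N\ge1.\tag{4.4}$$

**Proof.** Put $\rho=1+\delta$ and $v^*=z-\lambda B(z)$. With a point $u$ we associate
$$x=u-z,\qquad b=\lambda(B(u)-B(z)),\qquad y=\nabla\psi(v^*+x-b)-\nabla\psi(v^*),\qquad h=y+\rho b+2\rho\delta x,$$
and the potential
$$V=\psi(v^*+x-b)-\psi(v^*)-\langle\nabla\psi(v^*),x-b\rangle+\rho\langle b+\delta x,x\rangle.$$
Then $f=f(u)=\rho x-y$. The quantities $b,y,h,f$ are $C$-Lipschitz functions of $u$ that vanish at $z$. By (4.2) and monotonicity of $B$,
$$\tfrac12\|y\|^2\le V\le C\|x\|^2.\tag{4.5}$$

Firm nonexpansiveness of $J_A^\lambda$ gives $\langle y,x-b\rangle\ge\|y\|^2$. Together with $\langle x,b\rangle\ge0$, this yields $\langle f,b\rangle\ge\|y\|^2-\langle x,y\rangle$. Consequently,
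$$\langle f,h\rangle\ge\delta\big(\|y\|^2+2\langle f,\rho x\rangle\big)=\delta\big(\rho^2\|x\|^2+\|f\|^2\big)\ge\delta\|x\|^2.\tag{4.6}$$

A superscript $t$ will denote the value at $u^t$. For any sequence we write $\Delta x^t=x^t-x^{t-1}$ and $|x|=(\sum_{t=1}^N\|x^t\|^2)^{1/2}$. Let $r^t=u^t-s^t$, so that $r^0=0$ and
$$\Delta x^t=-\tau f^t+\Delta r^t.\tag{4.7}$$
Since $\Gamma_t$ is a $\frac12$-contraction,
$$\|r^t\|\le2^{-m}\tau\|f(s^{t-1})\|\le2^{-m}\big(\tfrac32\tau\|f^t\|+\tfrac12\|r^t\|\big).$$
With $\eta=2^{1-m}\le1/4$, it follows that
$$\|r^t\|\le\eta\tau\|f^t\|,\qquad|\Delta r|\le2\eta\tau|f|,\qquad|\Delta x|\le2\tau|f|.\tag{4.8}$$

Apply the left inequality of (4.2) with $v=v^*+x^t-b^t$ and $v'=v^*+x^{t-1}-b^{t-1}$. Using also $\langle\Delta b^t+\delta\Delta x^t,\Delta x^t\rangle\ge0$, we get
$$\Delta V^t+\tfrac12\|\Delta y^t\|^2\le\langle f^t,\Delta b^t\rangle+\langle h^t,\Delta x^t\rangle.$$
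By (4.7), monotonicity of $B$ and (4.6), the right-hand side is at most
$$\tau^{-1}\langle\Delta r^t,\Delta b^t\rangle+\langle h^t,\Delta r^t\rangle-\tau\delta\|x^t\|^2.$$
Summation by parts now gives
$$\begin{aligned}V^N+\tfrac12|\Delta y|^2+\tau\delta|x|^2&\le V^0+\langle h^N,r^N\rangle+\sum_{t=1}^N\big(\tau^{-1}\langle\Delta r^t,\Delta b^t\rangle-\langle\Delta h^t,r^{t-1}\rangle\big)\\&\le V^0+C\eta\big(|f|^2+V^N\big).\end{aligned}\tag{4.9}$$
The last step uses (4.8), (4.5) and $\|x^N\|\le\|y^N\|+\|f^N\|$. Its constant does not depend on $m$.

It remains to bound $|f|$. From $f=\rho x-y$ and (4.7),
$$(1+\rho\tau)f^t=f^{t-1}+\rho\Delta r^t-\Delta y^t.$$
Taking norms of sequences and using (4.8), we obtain $\frac12\rho\tau|f|\le\|f^0\|+|\Delta y|$. Therefore the right-hand side of (4.9) is at most
$$V^0+C_2\eta\big(\|x^0\|^2+|\Delta y|^2+V^N\big),$$
with $C_2$ independent of $m$. Choose $m$ so that $C_2\eta\le1/2$. Then $\tau\delta|x|^2\le V^0+\frac12\|x^0\|^2$, and (4.4) follows from (4.5). □

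**Theorem 4.1.** *Let $\lambda,L>0$ and $k\ge1$.*

*(i) There is a deterministic residual method with $k$ evaluations such that, in every dimension, for $A=\partial g$ with $g$ proper, closed and convex, and for $B$ monotone and $L$-Lipschitz,*
$$\|e(\hat u,\lambda)\|^2\le\frac{CR^2}{k^2}\qquad\forall u^*\in S^*,$$
*where $C$ depends only on $\lambda L$. In particular, this holds for (4.1).*

*(ii) For every residual method with $k$ evaluations, there is a problem (4.1) with $\Omega=\mathbb R^n$, $n=8(k+1)^3$, an affine monotone $L$-Lipschitz mapping $F$, and a unique solution $u^*\ne u^0$, such that with probability at least $1/2$*
$$\|e(\hat u,\lambda)\|^2\ge\frac{\kappa^2\|u^0-u^*\|^2}{2(k+2)^2}.$$

**Proof.** Take $N=\lceil C/(\theta^2\delta)\rceil$ in (4.4). The mean of $u^1,\dots,u^N$ then satisfies (2.5), at a cost of at most $C_0/\delta$ evaluations. Lemma 2.2 with $\beta=1$ proves (i).

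For (ii), take $\Sigma=\{(0,b):0<|b|\le\kappa\}$, so that $\mu=\mathrm ib$. Bernstein's inequality states that a polynomial $P$ of degree at most $k+1$ satisfies $\kappa|P'(0)|\le(k+1)\max_{[-\kappa,\kappa]}|P|$. Applied to $P(b)=b\,p(\mathrm ib)$, it gives (2.7) with $\varepsilon=\kappa/(k+2)$. Lemma 2.3 completes the proof. □

For deterministic methods, the order in (ii) is known [16, 22]. It is included to show that (i) is sharp.

The choice of splitting matters here. If $F=F_1+F_2$ with both terms monotone, and (4.1) is written with $A=N_\Omega+F_1$ and $B=F_2$, then the lower bound of Theorem 3.1 applies again, even for $\Omega=\mathbb R^n$.
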